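# FOR LIPSCHITZ GRADIENTS, CONTINUOUS GRADIENT PROJECTION GENERICALLY AVOIDS SADDLES IN THE PLANE BUT NOT IN SPACE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the family of minimization problems

$$\min\{f_v(x):x\in Q\},\qquad f_v(x)=f(x)-\langle v,x\rangle,\quad v\in\mathbb R^n,\tag{1.1}$$

where $Q\subset\mathbb R^n$ is a compact convex set with nonempty interior and $f$ is a differentiable function whose gradient is $L$-Lipschitz on $Q$. The function $f$ need not be convex.

A gradient method can stop at any stationary point. It is nevertheless expected to find a local minimum when $v$ and the initial point are chosen at random. The usual proofs of this principle need continuous second derivatives, whereas the convergence theory needs only a Lipschitz gradient. We decide whether the principle holds for the continuous gradient projection method under the latter assumption alone.

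For almost every $v$, all trajectories converge exponentially (Theorem 1). If $n\le2$, almost all of them converge to local minima (Theorem 2). In every higher dimension this can fail. On a cube in $\mathbb R^3$, with a step that is large compared with $1/L$, there is an open set of functions for which all trajectories starting outside a thin layer converge to the point where $f$ is *largest* on a face (Theorem 3). In $\mathbb R^4$ there is an example in which a nondegenerate saddle attracts an open set for all small $v$ and all small steps (Theorem 4).

## 2. CONTINUOUS GRADIENT PROJECTION WITH A GENERIC LINEAR TERM

Let $\pi$ be the projection onto $Q$, and fix $\alpha>0$. The method is the system

$$\dot x=F_v(x):=\pi\big(x-\alpha\nabla f_v(x)\big)-x,\qquad x(0)=x^0\in Q.\tag{2.1}$$

The field is Lipschitz and points from $x$ to a point of $Q$. The trajectory is therefore unique and stays in $Q$ for all $t\ge0$. By Gronwall's inequality, the map $x^0\mapsto x(t)$ is bi-Lipschitz onto its image.

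The equilibria of (2.1) are the stationary points of (1.1). We call a stationary point a *saddle* if it is not a local minimum. We say that the method *generically avoids saddles* if, for almost every $v$ and then for almost every $x^0\in Q$, the trajectory converges to a local minimum.

Antipin [1] proved that, under our assumptions and for any $\alpha$, trajectories of (2.1) have stationary limit points. He also proved convergence for convex $f$; see [2] for Hilbert spaces. For nonconvex $f$, convergence under a Kurdyka–Łojasiewicz assumption is studied in [3]. These results do not say which stationary point is reached.

Saddle avoidance is usually derived from the center-stable manifold theorem [4, 5]. The closest positive result is due to Davis and Drusvyatskiy [6]. They show that relaxed proximal methods avoid so-called active strict saddles, and that generic semialgebraic weakly convex problems have no other saddles. For the proximal gradient method they require the smooth term to be $C^2$.

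Two negative results should also be mentioned. In [7], projected gradient iterations converge with positive probability to a boundary saddle at which the gradient vanishes, a degeneracy that a generic $v$ removes. Li [8] constructs a semialgebraic function for which subgradient iterations are attracted to a nonminimizing point on open sets of initial points and linear terms, although the corresponding flow reaches a local minimum. In our examples the differential equation itself is trapped.

Put $p=x+\dot x$. System (2.1) is equivalent to $p\in Q$ together with

$$\langle\dot x+\alpha\nabla f_v(x),\,q-p\rangle\ge0\qquad\text{for all }q\in Q.\tag{2.2}$$

Taking $q=x$ gives

$$\frac d{dt}f_v(x)\le-\frac1\alpha|\dot x|^2.\tag{2.3}$$

We shall use Robinson's normal map [9],

$$G(y)=\nabla f(\pi y)+\alpha^{-1}(y-\pi y).$$

It is Lipschitz, and

$$\pi y-\alpha\nabla f_v(\pi y)=y-\alpha\big(G(y)-v\big).\tag{2.4}$$

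Stationary points $x^*$ correspond bijectively to solutions $y^*$ of $G(y^*)=v$, through $x^*=\pi y^*$ and $y^*=x^*-\alpha\nabla f_v(x^*)$.

Call $v$ *regular* if, at every $y^*\in G^{-1}(v)$, the maps $G$ and $\pi$ are differentiable, $G'(y^*)$ is invertible, and $y^*\notin\partial Q$. Almost every $v$ is regular. This follows from Rademacher's theorem, the area formula, and the fact that Lipschitz maps preserve null sets [10]. A similar argument appears in [11]. The next theorem combines it with the error-bound technique of [12].

**Theorem 1.** *For every regular $v$, and hence for almost every $v$, problem (1.1) has finitely many stationary points, and every trajectory of (2.1) converges exponentially to one of them.*

**Proof.** The set $G^{-1}(v)$ is nonempty, compact and discrete, hence finite. Since $G'$ is invertible at its points, $\operatorname{dist}(y,G^{-1}(v))\le C|G(y)-v|$ on bounded sets. For $y=x-\alpha\nabla f_v(x)$ we have $\pi y=p$ and

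$$G(y)-v=\nabla f(p)-\nabla f(x)-\alpha^{-1}\dot x .$$

At each time, therefore, some stationary point $x^*$ satisfies

$$|p-x^*|+|x-x^*|\le C|\dot x|.\tag{2.5}$$

By (2.3), $\dot x$ is square integrable. It is also Lipschitz in $t$, so $\dot x\to0$. It follows that $x(t)$ converges to a single stationary point $x^*$, and (2.5) holds with this point for large $t$.

Let $\Delta=f_v(x)-f_v(x^*)\ge0$. Using (2.2) with $q=x^*$, then (2.5) and (2.3), we obtain

$$\Delta\le\langle\nabla f_v(x),x-x^*\rangle+\tfrac L2|x-x^*|^2\le-\dot\Delta+\tfrac1\alpha\langle\dot x,x^*-p\rangle+\tfrac L2|x-x^*|^2\le-C_1\dot\Delta .$$

Thus $\Delta$ decays exponentially. So does $|x(t)-x^*|$, because $\int_t^{t+1}|\dot x|\le(\alpha\Delta(t))^{1/2}$. ∎

We next find an unstable direction at each saddle.

**Lemma 1.** *Let $v$ be regular, let $G(y^*)=v$, and let $x^*=\pi y^*$ be a saddle. Then there are a vector $h$, a unit vector $e$ and a number $\mu>0$ such that*

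$$\pi'(y^*)h=e,\qquad G'(y^*)h=-\mu e.\tag{2.6}$$

**Proof.** Let $x_r$ minimize $f_v$ on $Q\cap\{|x-x^*|\le r\}$. Then $x_r\ne x^*$, and for some $\mu_r\ge0$ the vector

$$w_r=-\nabla f_v(x_r)-\mu_r(x_r-x^*)$$

is normal to $Q$ at $x_r$. Since $-\nabla f_v(x^*)$ is normal at $x^*$, monotonicity of the normal cone gives $\mu_r\le L$. The point $y_r=x_r+\alpha w_r$ satisfies

$$\pi y_r=x_r,\qquad G(y_r)-v=-\mu_r(x_r-x^*),\qquad|y_r-y^*|\le C|x_r-x^*|.$$

Let $(h,\mu)$ be a limit point of $\big((y_r-y^*)/|x_r-x^*|,\ \mu_r\big)$ as $r\to0$. Then (2.6) holds, and $\mu\ne0$ because $G'(y^*)$ is invertible. ∎

**Remark.** Suppose that $f\in C^2$ and that $\pi$ is $C^1$ on an open set of full measure, as it is for polyhedra, balls and their products. Then the standard argument gives generic avoidance in every dimension.

Indeed, for almost every $v$ the field is $C^1$ near each saddle, with Jacobian $\pi'(I-\alpha\nabla^2f)-I$. Put $S=(\pi')^{1/2}$. The Jacobian has the same eigenvalues as the symmetric matrix $A=S(I-\alpha\nabla^2f)S-I$, and

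$$\langle Sh,ASh\rangle=-\alpha\langle\pi'h,G'h\rangle=\alpha\mu>0.$$

So it has a positive eigenvalue. By the center-stable manifold theorem [13], every trajectory converging to the saddle eventually lies in a fixed null set, and the basin is null.

## 3. AVOIDANCE OF SADDLES IN THE PLANE

Under the assumptions of Section 1 there need not be a stable manifold, and a single saddle can attract an open set. In the plane we show that this cannot happen for many $v$ at once. Changing $v$ in the unstable direction pushes trajectories one way and moves the saddle the other way. The comparison is in the spirit of Duff's rotated vector fields [14].

**Theorem 2.** *If $n\le2$, then for all $f$ and $Q$ as in Section 1 and every $\alpha>0$, the method (2.1) generically avoids saddles.*

**Proof.** Let $v$ be regular, and let $x^*=\pi y^*$ be a saddle. By (2.3), a strict local maximum attracts only the constant trajectory. If $n=1$, then (2.6) forces $y^*\in\operatorname{int}Q$ and $f''(x^*)<0$, and we are done. So let $n=2$ and assume that $x^*$ is not a strict local maximum.

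*Step 1: how trajectories approach a saddle.* Take orthonormal coordinates $(\xi,s)$ centered at $x^*$, with the $\xi$-axis along the vector $e$ of Lemma 1. Put $r=|x-x^*|$. We claim that for $x\in Q$,

$$\dot s=-bs+o(r),\qquad\dot\xi=\kappa\xi+O(|s|)+o(r),\qquad b,\kappa>0.\tag{3.1}$$

If $y^*\in\operatorname{int}Q$, then $F_v(x)=-\alpha G'(y^*)(x-x^*)+o(r)$. The matrix $G'(y^*)=\nabla^2f(x^*)$ is symmetric and has one eigenvalue of each sign, which gives (3.1).

Suppose that $y^*\notin Q$. The matrix $\pi'(y^*)$ is symmetric and positive semidefinite, since $\pi$ is the gradient of a convex function. It annihilates $y^*-x^*$, and its range contains $e$. Hence

$$\pi'(y^*)=\theta ee^\top,\qquad\theta>0,\qquad e\perp y^*-x^*.$$

This gives the first relation in (3.1), with $b=1$.

For the second, put $\hat x=\pi(y^*+\xi h)=x^*+\xi e+o(\xi)$. By (2.4) and (2.6),

$$F_v(\hat x)=\pi\big(y^*+\xi h+\alpha\mu\xi e+o(\xi)\big)-\hat x=\alpha\mu\theta\,\xi e+o(\xi).$$

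Since $|x-\hat x|\le|s|+o(r)$ and $F_v$ is Lipschitz, the claim follows.

Choose $K_0$ large. Near $x^*$, in the sector $|\xi|\ge K_0|s|$, relations (3.1) show that both $|\xi|$ and $|\xi|-K_0|s|$ increase. A nonconstant trajectory converging to $x^*$ must therefore eventually satisfy $|\xi|<K_0|s|$. Orient the $s$-axis so that $s>0$ on this tail. Then eventually $\dot s\le-bs/2$ and $|\dot\xi|\le Cs$, so

$$|\dot\xi|\le-K_1\dot s\tag{3.2}$$

for some constant $K_1$.

*Step 2: a countable family of sets containing all such tails.* Fix a countable dense set of orthonormal frames. Choose a frame from this set, an integer $K\ge1$, and a closed disc $B$ with rational center and radius. From now on $(\xi,s)$ are the coordinates in this frame, $e_0$ is its first vector, and $\Gamma=\{\xi\ge K|s|\}$. Call the choice *admissible* if

$$\pi(y+\alpha\tau e_0)-\pi y\in\Gamma\qquad\text{for }y\in B,\quad0\le\tau\le\operatorname{diam}G(B).\tag{3.3}$$

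Let $E$ be the set of $y\in B$ with the property

$$\tilde y\in B,\quad G(\tilde y)-G(y)=\tau e_0,\quad\tau>0\quad\Longrightarrow\quad\pi y-\pi\tilde y\in\operatorname{int}\Gamma.\tag{3.4}$$

For an admissible choice, let $\mathcal S$ consist of the pairs $(v,x^0)$ whose trajectory converges and satisfies the following two conditions:

(i) $|\dot\xi|\le-K\dot s$ for all $t\ge0$;

(ii) the curve $x(t)-\alpha\nabla f_v(x(t))$ stays in $B$, and its limit lies in $E$.

The set $B\setminus E$ is σ-compact, so $E$ and $\mathcal S$ are Borel sets.

We check that every trajectory from Step 1 eventually enters one of these countably many sets. Take $K>K_1$ and a frame close to that of Step 1. Then (3.2) gives (i) for large $t$. Take a small disc $B$ containing $y^*$ in its interior.

By (2.6), $-\pi'(y^*)G'(y^*)^{-1}e=e/\mu$. Hence $-\pi'(y^*)G'(y^*)^{-1}e_0\in\operatorname{int}\Gamma$ if the frame is close enough. Differentiability at $y^*$ now gives $y^*\in E$ for small $B$, and (ii) holds for large $t$.

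It remains to verify (3.3). This is immediate if $y^*\in\operatorname{int}Q$. Otherwise put $\tilde y=y+\alpha\tau e_0$ and $w=\pi\tilde y-\pi y$. Then

$$\langle y-\pi y,w\rangle\le0\le\langle\tilde y-\pi\tilde y,w\rangle .$$

For small $B$, both normal vectors here are close to $y^*-x^*\ne0$. So $w$ is zero or nearly parallel to $\pm e$. Monotonicity of $\pi$ gives $\langle w,e_0\rangle\ge0$, and therefore $w\in\Gamma$.

*Step 3: each set $\mathcal S$ is null.* Suppose that $(v,x^0)$ and $(\tilde v,x^0)$ both lie in $\mathcal S$, where $\tilde v=v+\tau e_0$ and $\tau>0$. Let the two trajectories have limits $x^*=(\xi^*,s^*)$ and $\tilde x^*=(\tilde\xi^*,\tilde s^*)$. By (3.4),

$$\xi^*-\tilde\xi^*>K|s^*-\tilde s^*|.\tag{3.5}$$

By (i), the closures of the trajectories are graphs of $K$-Lipschitz functions $\xi=\varphi(s)$ on $[s^*,s^0]$ and $\xi=\tilde\varphi(s)$ on $[\tilde s^*,s^0]$.

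As long as $\tilde s(t)>s^*$, put

$$m=\tilde\xi-\varphi(\tilde s),\qquad q=(\varphi(\tilde s),\tilde s).$$

The functional $\ell(w)=w_\xi-\varphi'(\tilde s)w_s$ vanishes on $F_v(q)$ and is nonnegative on $\Gamma$. By (3.3), $F_{\tilde v}(q)-F_v(q)\in\Gamma$. Since $|\tilde x-q|=|m|$, we get

$$\dot m=\ell\big(F_{\tilde v}(\tilde x)\big)\ge\ell\big(F_{\tilde v}(q)\big)-C|m|\ge-C|m|.$$

As $m(0)=0$, it follows that $m\ge0$. Thus $\tilde\varphi\ge\varphi$ at the point $\max(s^*,\tilde s^*)$; this is also clear if either trajectory is constant. The Lipschitz bounds then give $\xi^*-\tilde\xi^*\le K|s^*-\tilde s^*|$, contradicting (3.5).

Hence $\mathcal S$ meets each line in the direction $(e_0,0)$ at most once, and it is null by Fubini's theorem. For almost every $v$, the sections of all the sets $\mathcal S$ are therefore null. So are their preimages under the maps $x^0\mapsto x(k)$, $k=0,1,\dots$. Together with Theorem 1, this proves the assertion. ∎

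## 4. GRADIENT SYSTEMS THAT MOVE AGAINST THE FORCE

For a counterexample we need one potential that drives solutions of the repelling equation $\dot z=z-z^*$, $z\in\mathbb R^2$, towards $z^*$, wherever $z^*$ may be. The potential must therefore reverse the effect of a force that it does not know.

In physics, motion against an applied force is called absolute negative mobility [15]. We produce it by conjugating the motion with short pulses and averaging, an idea familiar from magnetic resonance [16].

**Lemma 2.** *For every sufficiently large $\rho$ there are $T\in(0,1/9)$ and a smooth function $U(t,\zeta)$ on $\mathbb R\times\mathbb R^2$ with the following properties:*

(a) *$U$ and each of its derivatives are bounded, and $U=0$ for $t$ outside a compact subset of $(0,T)$;*

(b) *for every $\zeta^*\in\mathbb R^2$, each solution of*

$$\dot\zeta=\zeta-\zeta^*-\nabla_\zeta U(t,\zeta)\tag{4.1}$$

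*with $|\zeta(0)-\zeta^*|\le\rho$ satisfies $|\zeta(T)-\zeta^*|\le e^{-2T}\rho$.*

**Proof.** Let $e_1,e_2,e_3$ be unit vectors at angles of $120^\circ$, let $P_j=e_je_j^\top$, and define $a>0$ by $\cosh a=11$. Let $\Psi_j$ be the time-$a$ map of the gradient system

$$\dot\zeta=\nabla\cos\langle e_j,\zeta\rangle .$$

This map changes only $\theta=\langle e_j,\zeta\rangle$. It sends $\theta$ to $\bar\theta$, where $\tan(\bar\theta/2)=e^{-a}\tan(\theta/2)$. Hence $d\theta/d\bar\theta=\cosh a+\sinh a\cos\theta$, and

$$\big[D\Psi_j^{\pm1}(\zeta)\big]^{-1}=I+\big(10\pm\sinh a\,\cos\langle e_j,\zeta\rangle\big)P_j .$$

Let $\Phi_1,\dots,\Phi_{48}$ be the maps $\Psi_k^{\pm1}\circ\Psi_j^{\pm1}\circ\Psi_i^{\pm1}$, over all signs and all permutations $(i,j,k)$ of $(1,2,3)$. Apply the chain rule to $[D\Phi_\nu]^{-1}$, and average over the sign of $\Psi_k$, then that of $\Psi_j$, and then that of $\Psi_i$. The result is the constant matrix

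$$(I+10P_i)(I+10P_j)(I+10P_k).$$

Since $\operatorname{tr}P_iP_j=1/4$ and $\operatorname{tr}P_iP_jP_k=-1/8$, its trace is $2+30+75-125=-18$. The average over permutations commutes with all symmetries of the triangle $e_1e_2e_3$, so it is a scalar matrix. Therefore

$$\frac1{48}\sum_{\nu=1}^{48}\big[D\Phi_\nu(\zeta)\big]^{-1}=-9I\qquad\text{for every }\zeta.\tag{4.2}$$

Let $R_t$ be the flow of $\dot\zeta=\zeta-\zeta^*$. Then $\Phi_\nu^{-1}\circ R_t\circ\Phi_\nu$ is the flow of

$$Y_\nu(\zeta)=\big[D\Phi_\nu(\zeta)\big]^{-1}\big(\Phi_\nu(\zeta)-\zeta^*\big).$$

We have $|\Phi_\nu(\zeta)-\zeta|\le3a$. By (4.2), the mean of the fields $Y_\nu$ differs from $-9(\zeta-\zeta^*)$ by at most an absolute constant $\rho_0$.

Fix $\rho\ge\rho_0$. On the disc $|\zeta-\zeta^*|\le\rho+1$, the fields $Y_\nu$ and their derivatives are bounded uniformly in $\zeta^*$. Follow each of the 48 flows in turn for time $T/48$. A point with $|\zeta-\zeta^*|\le\rho$ ends at a distance from $\zeta^*$ of at most

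$$(1-9T)\rho+\rho_0T+O(T^2)\le(1-7T)\rho,\tag{4.3}$$

provided that $T$ is small. Fix such a $T$.

It remains to realize the maps $\Psi_j^{\pm1}$ within (4.1). We use pulses $U=\mp\beta(t)\cos\langle e_j,\zeta\rangle$, where $\beta\ge0$ is a smooth bump of integral $a$. Divide $[0,T]$ into 48 equal intervals. In the interior of the $\nu$th interval, place the three consecutive pulses for $\Phi_\nu$ within distance $\eta$ of its left end. Place those for $\Phi_\nu^{-1}$ within distance $\eta$ of its right end.

The integrals of the pulses do not depend on $\eta$. Hence $|\zeta-\zeta^*|$ is bounded independently of $\eta$. By Gronwall's inequality, $\zeta(T)$ differs by $O(\eta)$ from the endpoint estimated in (4.3), uniformly in $\zeta^*$. Since $1-7T<e^{-2T}$, a small $\eta$ gives (b). ∎

We now repeat this cycle on a shrinking scale. For an integer $k_0\ge0$, put

$$W(\tau,z)=\sum_{k\ge k_0}e^{-2kT}\,U(\tau-kT,\,e^{kT}z).\tag{4.4}$$

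At most one term is nonzero for each $\tau$. With a constant independent of $k_0$,

$$|\partial_\tau^{\,i}\nabla_z^{\,j}W|\le Ce^{-(2-j)\tau}\qquad(i+j\le2).\tag{4.5}$$

The variable $\tau$ acts as a clock. The next lemma allows errors in both the clock and the equation.

**Lemma 3.** *There are $\delta>0$ and $C_0\ge\rho$, independent of $k_0$ and $z^*$, with the following property. Assume that*

(i) *$\tau(t)$ is continuous for $t\ge t_0$, and $|\tau(t')-\tau(t)-(t'-t)|\le\delta$ whenever $0\le t'-t\le1$;*

(ii) *$z(t)$ is locally absolutely continuous on an interval $[t_0,t^+)$, $t^+\le\infty$, and almost everywhere on it*

$$\big|\dot z-(z-z^*)+\nabla_zW(\tau,z)\big|\le\delta\big(|z-z^*|+e^{-\tau}\big);$$

(iii) *$|\tau(t_0)-kT|\le\delta$ and $|z(t_0)-z^*|\le\rho e^{-kT}$ for some $k\ge k_0$.*

*Then $|z(t)-z^*|\le C_0e^{-\tau(t)}$ on $[t_0,t^+)$.*

**Proof.** On $[t_0,t_0+1]$ we have $|\tau(t)-kT-(t-t_0)|\le2\delta$. Hence $\tau(t_1)=(k+1)T$ at some $t_1$ with $|t_1-t_0-T|\le2\delta$. If $\delta$ is small, only the $k$th term of (4.4) can be nonzero on $[t_0,t_1]$.

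Put $\zeta=e^{kT}z$ and $\zeta^*=e^{kT}z^*$. The gradient of $U$ is Lipschitz in both arguments. Up to time $\min(t_1,t^+)$, therefore, $\zeta$ satisfies (4.1), with time counted from $t_0$, to within an error $C\delta(1+|\zeta-\zeta^*|)$.

By Gronwall's inequality, $|\zeta-\zeta^*|$ is bounded there by a fixed constant. If $t_1<t^+$, then for small $\delta$ we also have

$$|\zeta(t_1)-\zeta^*|\le e^{-2T}\rho+C\delta\le e^{-T}\rho .$$

This is (iii) at time $t_1$, with $k+1$ in place of $k$. Induction completes the proof. ∎

## 5. PERSISTENT CONVERGENCE TO SADDLES

System (2.1) supplies its own clock. When the projection lands on a face of a cube, the distance to that face obeys $\dot s=-s$ exactly, whatever the objective. The trajectory never reaches the face, so a potential supported off the face keeps acting on it.

**Theorem 3.** *Let $Q=\{(z,s):z\in[-1,1]^2,\ 0\le s\le2\}$, $\alpha>0$ and $0<\varepsilon\le1$. There are a function $f_0$ with Lipschitz gradient on $Q$ and a number $\eta>0$ with the following property. Let $f=f_0+g$, where $\nabla g$ is bounded by $\eta$ and is $\eta$-Lipschitz on $Q$. Then:*

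(a) *$f$ is strongly concave on the face $s=0$ and attains its maximum over this face at a relative interior point $x^*$;*

(b) *every trajectory of $\dot x=\pi(x-\alpha\nabla f(x))-x$ starting in $Q$ with $s\ge\varepsilon$ converges to $x^*$.*

**Proof.** After rescaling $f$, we may assume that $\alpha=1$. Apply Lemmas 2 and 3 with $\rho\ge10/\varepsilon$. Let $s_0=e^{-k_0T}\le\varepsilon/2$, where $k_0$ will be taken large. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ for $s\le s_0$ and to $1$ for $s\ge2s_0$. Put

$$f_0(z,s)=Ms-\tfrac12|z|^2+\chi(s)|z|^2+W(-\ln s,z),$$

where the last term is defined to be zero for $s\le0$. That term also vanishes for $s\ge s_0$. By (4.5), its derivatives of order $j\le2$ are $O(s^{2-j})$. Hence $\nabla f_0$ is Lipschitz on $Q$.

Choose $M$ so that $\partial_sf_0\ge3$ on $Q$, and let $\eta=\min(\delta,s_0)$.

On the face $s=0$ we have $f=-\frac12|z|^2+g(z,0)$. This function is strongly concave. Its maximizer is the solution of $z^*=\nabla_zg(z^*,0)$, and $|z^*|\le\eta\le1/2$. This proves (a), with $x^*=(z^*,0)$.

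Since $\partial_sf\ge2$ on $Q$, the system takes the form

$$\dot s=-s,\qquad\dot z=\pi_\square\big(2(1-\chi)z-\nabla_zW-\nabla_zg\big)-z,\tag{5.1}$$

where $\pi_\square$ is the projection onto the square.

While $s\ge s_0$, we have $\frac d{dt}|z|\le(1-2\chi)|z|+\eta$. Thus $|z|\le2\sqrt2\,s_0/\varepsilon+\eta$ when $s=2s_0$. During the next $\ln2$ units of time, $|z|+\eta$ at most doubles. At the time $t_0$ when $s=s_0$, therefore,

$$|z-z^*|\le4\sqrt2\,s_0/\varepsilon+4\eta\le\rho s_0 .$$

Conditions (i) and (iii) of Lemma 3 now hold with $\tau=-\ln s$ and $k=k_0$. For $t\ge t_0$, as long as the argument of $\pi_\square$ lies inside the square,

$$\dot z=(z-z^*)-\nabla_zW-\big(\nabla_zg(z,s)-\nabla_zg(z^*,0)\big).$$

The last bracket has norm at most $\eta(|z-z^*|+s)$, so (ii) holds as well. Hence $|z-z^*|\le C_0s$.

This bound and (4.5) show that the argument of $\pi_\square$ has norm at most $Cs_0$, with $C$ independent of $k_0$. Choose $k_0$ so that $Cs_0<1/2$. The argument then lies inside the square at $t_0$ and can never reach its boundary. Consequently $|z-z^*|\le C_0s\to0$ for all $t\ge t_0$, which proves (b). ∎

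The functions in Theorem 3 fill a neighborhood of $f_0$ in $C^{1,1}$. Thus no sufficiently small perturbation in this norm, linear or otherwise, removes the effect.

**Corollary.** *Fix $\alpha>0$. The method (2.1) generically avoids saddles for all $f$ and $Q\subset\mathbb R^n$ as in Section 1 if and only if $n\le2$.*

**Proof.** For $n\le2$ this is Theorem 2. For $n=3$, take $g=-\langle v,\cdot\rangle$ with $|v|\le\eta$ in Theorem 3. For $n>3$, add variables $x'\in[-1,1]^{n-3}$ and the term $|x'|^2/2$; the system then splits. ∎

In Theorem 3 the product $\alpha L$ is large. With a curved boundary this restriction can be removed. A trajectory moving along such a boundary stays at a depth proportional to the square of its speed, and this gives a clock that slows down with $\alpha$. The argument also covers the relaxed iteration

$$x^{k+1}=x^k+\lambda F_v(x^k),\qquad0<\lambda<1.\tag{5.2}$$

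**Theorem 4.** *Let $Q=\{(u,z)\in\mathbb R^2\times\mathbb R^2:|u|\le1,\ z\in[-1,1]^2\}$. There are $\eta>0$ and a function $f$, twice differentiable everywhere with bounded Hessian, such that for every $|v|\le\eta$:*

(a) *problem (1.1) has a saddle $x^*$ at which the only active constraint has a positive multiplier and the Hessian of the Lagrangian is nonsingular on the tangent space;*

(b) *for every $0<\alpha\le\eta$, the point $x^*$ attracts a nonempty open subset of $Q$ under (2.1), and likewise under (5.2) for each $0<\lambda<1$. The subset may depend on $v$, $\alpha$ and $\lambda$.*

**Proof.** Fix $\rho$ as in Lemma 2, take $k_0=0$, and put $s=1-|u|^2$. Define

$$f(u,z)=-\tfrac14u_1-\tfrac12|z|^2+V(s,z),$$

where $V=W(-2\ln s,z)$ for $s>0$ and $V=0$ for $s\le0$. By (4.5), $\partial_s^{\,i}\nabla_z^{\,j}V=O(s^{4-i-2j})$ for $i+j\le2$. So the Hessian of $f$ is bounded. The gradient of the last term is $O(s^2)$, and hence is differentiable on $|u|=1$ with derivative zero.

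Write $v=(v',v'')$, $c=(1/4,0)+v'$ and $z^*=-v''$. The point $x^*=(c/|c|,z^*)$ is stationary. The constraint $|u|^2/2\le1/2$ has multiplier $|c|$, and the Hessian of the Lagrangian on the tangent space is $\operatorname{diag}(|c|,-1,-1)$. This proves (a).

For (b), we first omit the constraint on $z$. We treat both methods together. For (2.1), put $\lambda=0$ and let $D$ denote $d/dt$. For (5.2), let $D$ denote the increment over one step divided by $\lambda$, and put $t=\lambda k$. All constants below are independent of $\lambda$ and of small $v$.

Rotate the $u$-plane so that $c=(|c|,0)$, write $u=(u_1,\xi)$, and put

$$\omega=\alpha|c|,\qquad\sigma=\frac{s}{(1-\lambda)\omega^2\xi^2},\qquad\Omega=\{u_1>0,\ 0<\xi<\omega,\ |\sigma-1|<\sqrt\omega\}.$$

We show that $\Omega$ is invariant, whatever the values of $z$. For $u\in\Omega$,

$$u-\alpha\nabla_uf_v=\gamma u+(\omega,0),\qquad\gamma=1+2\alpha\,\partial_sV=1+O(\omega^2).$$

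This vector has norm $1+\omega+O(\omega^2)>1$. Its projection $p$ onto the disc is therefore a unit vector, and

$$p_2-\xi=-\omega\xi\big(1+O(\omega)\big),\qquad p_1-u_1=\frac{s+\xi^2-p_2^2}{p_1+u_1}=O(\omega^2\xi).$$

From $Du=p-u$ and $|p|=1$ we obtain the identity $Ds=-s+(1-\lambda)|p-u|^2$. Consequently,

$$D\xi=-\omega\xi\big(1+O(\omega)\big),\qquad D\sigma=1-\sigma+O(\omega).\tag{5.3}$$

For small $\alpha$, these relations and $p_1>0$ show that $\Omega$ is invariant and that $u\to c/|c|$.

Now use the slow time $\alpha t$ and the clock $\tau=-2\ln s$. For (5.2), interpolate $\tau$ and $z$ linearly between steps. In $\Omega$,

$$\tau=-4\ln\xi+\mathrm{const}+O(\sqrt\alpha).$$

By (5.3), $-4\ln\xi$ grows in slow time at the rate $1+O(|v|+\alpha)$. Condition (i) of Lemma 3 therefore holds if $\eta$ is small.

In slow time, the $z$-component of (2.1) is exactly

$$\dot z=z-z^*-\nabla_zW(\tau,z).$$

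The $z$-component of (5.2) is the Euler scheme for this equation with step $\alpha\lambda$. Over one step, $\tau$ changes by $O(\sqrt\alpha)$ and $z$ changes by $O(\alpha)(|z-z^*|+e^{-\tau})$. By (4.5), the interpolant satisfies the equation to within $O(\sqrt\alpha)(|z-z^*|+e^{-\tau})$. Thus (ii) holds for both methods.

The clock takes all sufficiently large values on $\Omega$. For large $k$, the conditions

$$u\in\Omega,\qquad|\tau-kT|<\delta,\qquad|z-z^*|<\rho e^{-kT}$$

therefore define a nonempty open subset of $Q$. For initial points in this set, Lemma 3 gives $|z-z^*|\le C_0e^{-\tau}\to0$.

Finally, along these trajectories $|z-\alpha\nabla_zf_v|\le|v|+Ce^{-\tau}<1$. The omitted projection onto the square never acts, so they are trajectories of the original methods. ∎

By the Remark in Section 2, neither example is possible with $f\in C^2$. Theorem 4 shows that existence and boundedness of the Hessian cannot replace its continuity, even for a generic linear term and an arbitrarily small step.

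Both examples rely on trajectories that approach the boundary without reaching it. They do not cover the unrelaxed iteration $\lambda=1$. For $n\ge3$ we also leave open generic avoidance of interior saddles when the gradient is only Lipschitz, and generic avoidance for smooth $f$ on an arbitrary convex set.

## LITERATURE CITED

1. A.S. Antipin, *Differential Equations*, **30**, No. 9, 1365–1375 (1994).
2. J. Bolte, *J. Optim. Theory Appl.*, **119**, No. 2, 235–259 (2003).
3. R.I. Boţ and E.R. Csetnek, *ESAIM Control Optim. Calc. Var.*, **24**, No. 2, 463–477 (2018).
4. J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht, *Math. Program.*, **176**, 311–337 (2019).
5. A.-A. Muşat and N. Boumal, A Non-Autonomous Center-Stable Set Theorem for Saddle Avoidance in Optimization, arXiv:2603.02782 (2026).
6. D. Davis and D. Drusvyatskiy, *Found. Comput. Math.*, **22**, 561–606 (2022).
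7. M. Nouiehed, J.D. Lee, and M. Razaviyayn, Convergence to Second-Order Stationarity for Constrained Non-Convex Optimization, arXiv:1810.02024 (2018).
8. J. Li, Nonminimizing Attraction of Stochastic Subgradient Methods on Semialgebraic Functions, arXiv:2610.11298 (2026).
9. S.M. Robinson, *Math. Oper. Res.*, **17**, No. 3, 691–714 (1992).
10. L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, Boca Raton (1992).
11. D. Drusvyatskiy and A.S. Lewis, *Proc. Amer. Math. Soc.*, **139**, No. 7, 2519–2527 (2011).
12. Z.-Q. Luo and P. Tseng, *Ann. Oper. Res.*, **46**, 157–178 (1993).
13. M. Shub, *Global Stability of Dynamical Systems*, New York (1987), Theorem III.7.
14. G.F.D. Duff, *Ann. of Math.*, **57**, No. 1, 15–31 (1953).
15. R. Eichhorn, P. Reimann, and P. Hänggi, *Phys. Rev. Lett.*, **88**, 190601 (2002).
16. U. Haeberlen and J.S. Waugh, *Phys. Rev.*, **175**, 453–467 (1968).
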